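# The critical equivalent sample size for learning Bayesian networks with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The network selected by the BDeu score depends on the equivalent sample size (ESS). For complete data, this dependence disappears as the sample grows. This paper shows that it persists when there are hidden variables whose numbers of states are known only up to an upper bound. For generic networks whose hidden variables have sufficiently many indicators, we derive an asymptotic formula for log-BDeu that determines the optimum among all directed acyclic graphs. BDeu recovers the true structure for every such network and every upper bound if and only if ESS is at most 1. For larger ESS, we give the smallest penalty per arc that restores consistency.

## 1 Introduction

The Bayesian Dirichlet equivalence uniform score (BDeu) of Buntine (1991) and Heckerman *et al.* (1995) is a standard criterion for learning Bayesian networks. Its only free parameter is the equivalent sample size (ESS) $\alpha$.

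Steck and Jaakkola (2002) found that raising ESS tends to add arcs. Silander, Kontkanen and Myllymäki (2007) observed that even small changes of ESS alter the optimal structure. Ueno (2010, 2011) explained this behavior by asymptotic approximations, recommended $\alpha=1$, and proposed a less sensitive score.

These studies concern complete data. In that setting every fixed ESS is consistent for positive faithful networks (Chickering, 2002), so consistency cannot single out a value.

This paper considers networks with hidden variables. The number of states of such a variable is rarely known, and a common remedy is to provide more states than necessary. We show that, for the structures $g$ that compete for the optimum,

$$\log p(\mathbf X\mid g,\alpha)=\log p^*(\mathbf X)-\frac{d(g)+\alpha\kappa(g)}{2}\log n+O_p(1). \tag{1}$$

Here $p^*$ is the true distribution, $n$ is the sample size, $d(g)$ counts the parameters of the states that actually occur, and $\kappa(g)$ is an explicit charge for the surplus states. Thus ESS multiplies the leading penalty. Moreover, an additional arc can *decrease* $\kappa(g)$.

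The consequence is a sharp threshold. When $\alpha\le1$, maximizing BDeu over all directed acyclic graphs (DAGs) yields the true equivalence class with probability tending to one. For every $\alpha>1$, there are networks for which BDeu adds false arcs with probability tending to one. The value recommended by Ueno is therefore the largest that is safe for all numbers of states. We also propose a corrected score that is consistent for every ESS.

We assume that the number of hidden variables is given, that the true parameters are generic, and that every hidden variable has sufficiently many indicators (observed leaves of which it is the only parent). The learner is not told which variables are indicators.

## 2 Learning Bayesian networks

A structure $g$ is a DAG on discrete variables. The variable $x_i$ has $r_i$ states and a parent set $\Pi_i$ with $q_i$ configurations. The probability of $x_i=k$ given $\Pi_i=j$ is $\theta_{ijk}$, and we call the vector $(\theta_{ijk})_k$ a *row*. Under the BDeu prior $\pi$, the rows are independent Dirichlet vectors with hyperparameters $\alpha_{ijk}=\alpha/(r_iq_i)$.

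Write $P_\theta$ for the joint distribution and $p_\theta$ for its marginal on the observed variables. For a dataset $\mathbf X$ of $n$ independent observations, BDeu is

$$p(\mathbf X\mid g,\alpha)=\int p_\theta(\mathbf X)\,d\pi(\theta).$$

The true network has structure $g^*$, numbers of states $r_i^*\ge2$, and $L\ge1$ hidden variables. Its parameter $\tau$ has dimension $d^*$. Its joint and observed distributions are $P^*_\tau$ and $p^*_\tau$, and we omit $\tau$ when it is fixed.

An *indicator* of a hidden variable $x_v$ is an observed variable that has $x_v$ as its only parent and has no children. Unless otherwise stated, this refers to $g^*$. Let $s$ be the number of variables, hidden or observed, that are not indicators. The arcs among them are arbitrary. All numbers of states are at most $R$.

A *candidate* is any DAG on the observed variables and at most $L$ hidden variables, each having between 2 and $R$ states. A *matching* of a candidate $g$ is a bijection between its hidden variables and those of $g^*$ under which $r_i\ge r_i^*$ for all $i$ and every d-separation of $g$ holds in $g^*$. States $k\le r_i^*$ are then *true*, and the others are *surplus*. With parents taken in $g$, put $q_i^*=\prod_{x_l\in\Pi_i}r_l^*$ and

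$$d(g)=\sum_i q_i^*(r_i^*-1),\qquad \kappa(g)=\sum_i\frac{q_i^*}{q_i}\left(1-\frac{r_i^*}{r_i}\right). \tag{2}$$

Only hidden variables contribute to $\kappa(g)$, so $0\le\kappa(g)<L$. Let $F_\alpha(g)$ be the minimum of $d(g)+\alpha\kappa(g)$ over all matchings, or $\infty$ if there is none.

We call $\tau$ *generic* if it satisfies three conditions.

- **(G1)** $P^*$ is positive and faithful to $g^*$.
- **(G2)** For each indicator $x_i$ of $x_v$, the numbers $t_{ik}=P^*(x_i=1\mid x_v=k)$ are distinct for distinct $k$.
- **(G3)** Let $y$ be a variable and $W$ a set of other variables. For every value $o$ of the observed part of $W$, and every event $A$ determined by the hidden part of $W$, we have $P^*(y=1\mid o)\ne P^*(A\mid o)$.

These conditions define an open set of full Lebesgue measure. For faithfulness, this is the theorem of Meek (1995). Conditions (G2) and (G3) exclude finitely many polynomial equations. Those in (G3) are not identities, because we can make all variables independent and vary the marginal of $y$ alone.

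## 3 Previous works

Geiger, Heckerman and Meek (1996) proposed a dimension correction of BIC for hidden variables. Watanabe (2001) showed that the correct coefficient of $\log n$ depends on the singularities of the model. Rusakov and Geiger (2002) computed it for naive Bayesian networks with two hidden states and binary features, and described the general problem as wide open. Zwiernik (2011) treated binary trees. Yamazaki and Watanabe (2003) obtained an upper bound for hidden variables with no arcs between them.

For a single hidden variable, the role of the hyperparameter is known in several cases. Rousseau and Mengersen (2011) proved, under a strong identifiability condition, that small Dirichlet hyperparameters empty the surplus components of a mixture. Yamazaki and Kaji (2013) gave a bound for Bernoulli mixtures that is exact for one surplus component. Theorem 3(a) below applies their emptying construction to a network.

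For complete data, Ueno (2011) noted that empty cells can make BDeu add arcs. Scutari (2016) pointed out that unobserved parent configurations reduce the effective ESS, and the factor $q_i^*/q_i$ in (2) has the same origin. Suzuki (2017) gave related examples in which BDeu prefers redundant parents.

Identification through three groups of indicators goes back to Kruskal (1977) and Allman, Matias and Rhodes (2009). Recovering a joint distribution by inverting the indicator tables is used, for example, by Kuroki and Pearl (2014). Silva *et al.* (2006) and Chen *et al.* (2024) learn hidden structures by testing rank constraints. We use these ideas, but must also control every DAG that fits the data, including those in which the indicators have other parents and children. To our knowledge, the optimum of the marginal likelihood over this class has not been determined before.

We need the following theorem. An arc $x_u\to x_v$ is *covered* if $\Pi_v=\Pi_u\cup\{x_u\}$. Reversing a covered arc preserves Markov equivalence.

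**Theorem 1.** *(Chickering, 2002) If every d-separation of a DAG $g$ holds in a DAG $g^*$ on the same variables, then $g$ can be obtained from $g^*$ through a sequence of DAGs by adding arcs and reversing covered arcs.*

## 4 Asymptotic analysis of BDeu

The likelihood concentrates near the parameters that reproduce $p^*$, and the prior determines the mass around them. After two lemmas on indicators, we analyze these two factors separately and then combine them.

Fix an integer $\nu>\alpha$ and put $N_2=R^2+3R+2\nu$. When discussing a hidden variable $x_v$, we write $K=r_v^*$. Distances between distributions are $\ell_1$ distances, and $C$ denotes constants independent of $\epsilon$ and $n$. We use two elementary facts.

- **(F1)** A subvector of a Dirichlet vector, divided by its sum, is Dirichlet and is independent of the remaining entries.
- **(F2)** If $\Psi(u,w)$ is smooth and $\partial\Psi/\partial u$ is injective at a point, then $\|\Psi(u,w)-\Psi(u',w)\|\ge\|u-u'\|/C$ near that point. Hence, for each $w$, confining $\Psi$ to a ball of radius $\epsilon$ confines $u$ to a set of volume $O(\epsilon^{\dim u})$.

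### 4.1 Analysis of indicators

A *test set* for $x_v$ is a list $G=(i_1,\dots,i_K)$ of distinct indicators of $x_v$. Define

$$f_{G,k}=\prod_{l\ne k}\frac{\mathbf 1[x_{i_l}=1]-t_{i_ll}}{t_{i_lk}-t_{i_ll}}.$$

If the variables in $G$ are independent with $\Pr(x_i=1)=t_{il}$, then

$$E f_{G,k}=\mathbf 1[l=k]. \tag{3}$$

In particular, the $K$ conditional distributions of $x_G$ given $x_v$ are linearly independent.

**Lemma 1.** *Consider a network with positive parameters in which each hidden variable has $3R$ indicators satisfying (G2). The map from its parameters to its observed distribution has an injective derivative.*

*Proof.* Take a direction in which the derivative of the observed distribution vanishes. For each hidden $x_v$, choose disjoint test sets $G,G',G''$. Their joint table is $\sum_k a_k\,u_k\otimes u'_k\otimes u''_k$, where $a_k>0$ is the probability of $x_v=k$. Differentiate this table and apply $f_{G',k}\otimes f_{G'',k}$ to the last two factors. By (3), the derivative $\dot u_k$ is a multiple of $u_k$. Its entries sum to zero, so $\dot u_k=0$.

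Thus (3), with $f_{G,k}$ held fixed, remains valid to first order. Replacing each $\mathbf 1[x_v=k]$ by $f_{G,k}$ shows that the joint distribution of all variables outside the sets $G$ has derivative zero. Since $\dot u_k=0$, so does the whole joint distribution. The parameters are its conditional probabilities, so the direction is zero. □

The next lemma shows that any mixture that fits the indicators must use nearly the true probabilities for most of them.

**Lemma 2.** *Let $J$ be a set of at least $(m+1)K$ indicators of $x_v$. Consider a mixture of $m$ product distributions on $J$, in which class $h$ has weight $a_h$ and gives $x_i=1$ the probability $\sigma_{ih}$. Suppose that it is within $\epsilon\ge0$ of the marginal of $p^*_\tau$. Then there are labels $\lambda(h)\in\{1,\dots,K\}$ and a set $J'\subseteq J$ with $|J'|\ge|J|-mK$ such that*

$$a_h\,(\sigma_{ih}-t_{i\lambda(h)})^2\le C\epsilon\qquad\text{for all } h \text{ and all } i\in J'. \tag{4}$$

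*The constant is locally uniform over generic $\tau$.*

*Proof.* For a test set $G\subseteq J$, define $y_G\in\mathbb R^m$ by

$$y_G(h)=\sqrt{a_h}\prod_{l=1}^K(\sigma_{i_lh}-t_{i_ll}).$$

The function $\phi_G=\prod_l(\mathbf 1[x_{i_l}=1]-t_{i_ll})$ is bounded by 1 in absolute value, and has mean zero given any true state. For disjoint $G,G'$, the mean of $\phi_G\phi_{G'}$ is therefore zero under $p^*$. Under the mixture it is $y_G\cdot y_{G'}$. Hence $|y_G\cdot y_{G'}|\le\epsilon$.

Call $G$ bad if $y_G\cdot y_G>m\epsilon$. There cannot be $m+1$ disjoint bad sets, because their Gram matrix would be strictly diagonally dominant and yet have rank at most $m$. Remove a maximal disjoint family of bad sets from $J$, and call the remainder $J'$. It has at least $K$ members and contains no bad set.

Choose $\delta>0$ with $|t_{ik}-t_{il}|\ge2\delta$ whenever $k\ne l$. Fix $h$, and say that $i$ is near $l$ if $|\sigma_{ih}-t_{il}|<\delta$. Each $i$ is near at most one label.

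If all members of $J'$ are near the same $l$, put $\lambda(h)=l$. A test set with $i_l=i$ then gives $a_h\delta^{2K-2}(\sigma_{ih}-t_{il})^2\le m\epsilon$.

Otherwise, join each label to the members of $J'$ that are not near it. Each label has a neighbor, and any two labels together have all of $J'$ as neighbors. Hall's theorem gives a test set in which no $i_l$ is near $l$. Thus $a_h\delta^{2K}\le m\epsilon$, and any label satisfies (4). □

### 4.2 Analysis of likelihood term

Fix a candidate $g$ and a generic $\tau_0$. For a small ball $B$ around $\tau_0$, put

$$E_\epsilon=\{\theta:\ \|p_\theta-p^*_\tau\|\le\epsilon\ \text{for some }\tau\in B\}.$$

Let $\bar\theta$ satisfy $p_{\bar\theta}=p^*_{\tau_0}$. It may have zero entries. We distinguish two kinds of such points.

- $\bar\theta$ is *negligible* if $\pi(E_\epsilon\cap U)=O(\epsilon^\nu)$ for some ball $B$ and some neighborhood $U$ of $\bar\theta$.
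- $\bar\theta$ is *standard* if, after renaming the hidden variables and their states, $P_{\bar\theta}=P^*_{\tau_0}$, and each hidden variable has $N_2$ indicators common to $g$ and $g^*$. Surplus states then have probability zero.

**Theorem 2.** *There is a number $N_0$, depending only on $s$, $R$ and $\nu$, with the following property. If every hidden variable of $g^*$ has at least $N_0$ indicators, then every $\bar\theta$ with $p_{\bar\theta}=p^*_{\tau_0}$ is negligible or standard.*

*Proof.* Put $M=R^L$ and $C_1=s+L(2R+1)+\log_2M+\nu$. Choose an integer $N_1$ so large that

$$N_1\ge N_2+C_1k_1,\qquad\text{where } k_1=\log_2\!\big(\nu+R^s+(LN_1+1)R^2\big).$$

Take

$$N_0\ge C_1+(L+1)\big(N_1+(2M+1)R+2\nu\big). \tag{5}$$

Since $L\le s$, this choice can be made to depend only on $s,R,\nu$.

Suppose that $\bar\theta$ is not negligible. Write $\bar P=P_{\bar\theta}$ and $P^*=P^*_{\tau_0}$, and fix a topological order of $g$.

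A row is *live* if its parent configuration has positive probability under $\bar P$. It is *free* if it is live and has at least two positive entries. In each free row, select two positive entries. The *direction* of the row is the derivative of $p_\theta$ when mass is moved between them.

By Lemma 1, the distributions $p^*_\tau$, $\tau\in B$, form a smooth manifold. Let $\mathcal T$ be its tangent space at $\tau_0$. Then

$$\text{no }\nu\text{ directions are linearly independent modulo }\mathcal T. \tag{6}$$

Indeed, otherwise there is a smooth map $\psi$ into $\mathbb R^\nu$ that vanishes on the manifold and whose derivative is invertible on the span of these directions. Let $u$ consist of the $\nu$ ratios $\theta_{ijk}/(\theta_{ijk}+\theta_{ijk'})$ of the selected entries. By (F1), $u$ is independent of the other coordinates and has bounded density near $\bar\theta$. Since $\psi(p_\theta)=O(\epsilon)$ on $E_\epsilon$, (F2) would make $\bar\theta$ negligible.

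*Step 1. At most $C_1$ variables have an observed parent in $g$.*

An observed variable without a free row is almost surely a function of its parents. All such variables are therefore determined by the hidden variables and the remaining observed variables. Since $p^*$ is positive, there are at most $\log_2M$ of them.

Set these aside, together with the $s$ non-indicators and the first $2R+1$ indicators of each true hidden variable. Let $x_i$ be a remaining indicator, say of $x_v$, that has an observed parent $y$ in $g$. Choose a free row of $x_i$, and two disjoint test sets $G,G'$ for $x_v$ that precede $x_i$ and avoid $y$.

Let $A$ be the matrix of joint probabilities of $(x_G,x_i)$ against $(x_{G'},y)$, the latter indexing the columns. Throughout the true model, $A=\sum_{k\le K}u_kw_k^{\top}$, where $u_k$ is the distribution of $(x_G,x_i)$ given $x_v=k$. By (3) and positivity, $A$ has the following properties at $\tau_0$.

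- Its rank is $K$, and the columns with any one value of $y$ span its column space.
- Summation over $x_i$ is injective on its column space.
- For a vector in $\mathcal T$, the derivative $\dot A=\sum_k(\dot u_kw_k^\top+u_k\dot w_k^\top)$ maps the kernel of $A$ into its column space.

Now let $\dot A$ come from the direction of the chosen row. It is nonzero, it is supported on one value of $y$, and its sum over $x_i$ is zero. By the first property, every vector is the sum of a kernel vector and a vector supported on another value of $y$. If the third property held for $\dot A$, all its columns would thus lie in the column space of $A$. The second property would then give $\dot A=0$, which is false.

Directions of later variables do not change $A$. Considering the earliest variable in a linear combination, we conclude that the directions chosen for different $x_i$ are independent modulo $\mathcal T$. By (6), there are fewer than $\nu$ of them.

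*Step 2. Each true hidden variable is encoded by hidden variables of $g$.*

Fix a true hidden variable $x_v$. The hidden variables of $g$ cut the order into at most $L+1$ intervals. By Step 1 and (5), one interval contains at least $N_1+(2M+1)R+2\nu$ indicators of $x_v$ that have no observed parent in $g$.

Let $z_v$ be the vector of hidden variables preceding this interval. Under every $P_\theta$, given $z_v$, the variables of the interval that have no observed parent are independent of one another and of everything before the interval. Our indicators therefore follow a mixture with at most $M$ classes.

Suppose that $(M+1)R+2\nu$ of them have more than $K$ live rows. Near $\bar\theta$, each live row is used by a class whose weight is bounded below. For $\theta\in E_\epsilon$ near $\bar\theta$, Lemma 2 and the pigeonhole principle give $2\nu$ of these variables, each having two rows whose first entries are within $C\sqrt\epsilon$ of the same $t_{ik}$. These entries are within $2C\sqrt\epsilon$ of each other and are bounded away from 0 and 1. For each variable this has prior probability $O(\sqrt\epsilon)$. Independence and a union bound give $O(\epsilon^\nu)$, contrary to the assumption on $\bar\theta$.

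Hence at least $N_1+MR$ of the indicators have at most $K$ live rows. Apply Lemma 2 to them at $\bar\theta$ with $\epsilon=0$. We obtain a set $I_v$ of exactly $N_1$ indicators and a label $\lambda_v=\lambda_v(z_v)$ such that, almost surely,

$$\bar P(x_i=1\mid z_v)=t_{i\lambda_v}\qquad(i\in I_v). \tag{7}$$

By (3), $\bar P(\lambda_v=k)=P^*(x_v=k)>0$ for every $k\le K$. The $K$ values in (7) are distinct, and $x_i$ has at most $K$ live rows. Consequently, for each $i\in I_v$, the parent configuration of $x_i$ and the label $\lambda_v$ determine each other almost surely.

*Step 3. The encoding is a renaming.*

No nonconstant variable is a function of both $\lambda_v$ and $\lambda_{v'}$ for $v\ne v'$. Otherwise, the events $\lambda_v\in S$ and $\lambda_{v'}\in S'$ would coincide almost surely for some nonempty proper sets of labels $S,S'$. We may assume that the interval of $v$ is not later than that of $v'$. Choose $k\notin S$ and test sets $G\subseteq I_v$, $G'\subseteq I_{v'}$. By (3) and (7),

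$$\bar E\Big[f_{G,k}\sum_{l\in S'}f_{G',l}\Big]=\bar E\big[f_{G,k}\mathbf 1[\lambda_{v'}\in S']\big]=\bar E\big[f_{G,k}\mathbf 1[\lambda_v\in S]\big]=0.$$

The left side involves only observed variables. It therefore equals $P^*(x_v=k,\ x_{v'}\in S')>0$, a contradiction.

Each $\lambda_v$ takes at least two values, so by Step 2 some nonconstant hidden variable of $g$ is a function of it. There are $L$ labels $\lambda_v$ and at most $L$ hidden variables. Thus all hidden variables of $g$ are nonconstant, and exactly one is a function of each $\lambda_v$. That variable is the only parent of every member of $I_v$, and it determines $\lambda_v$. Rename it and its states so that $x_v=\lambda_v$ almost surely.

*Step 4. The joint distributions agree.*

Put $I=\bigcup_vI_v$. Let $W$ be an initial segment of the order, and let $W'\subseteq W$. Suppose that every hidden $x_v\in W'$ has a test set $G_v\subseteq I_v\setminus W'$ with no child in $W$. In both networks, the members of the sets $G_v$ are independent of one another and of $W'$ given their hidden parents. By (3), replacing $\mathbf 1[x_v=k]$ by $f_{G_v,k}$ expresses each joint probability of $W'$ as the same observed expectation in both networks. Hence

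$$\bar P=P^*\ \text{on } W'. \tag{8}$$

If each $I_v$ has $2R$ members with no child in $W$, then $\bar P=P^*$ on all of $W$. To see this, apply (8) with two disjoint choices of test sets. The first gives agreement outside the sets $G_v$. The second gives agreement of the conditional distributions of the members of $G_v\cap W$, which are leaves of $W$ in both networks.

We now prove, by induction along the order, that every variable has at most $k_1$ parents in $I$. Let $y$ be the next variable, $W$ its predecessors, and $O$ the observed part of $W$. By Step 1 and the induction hypothesis, at most $C_1k_1$ members of $I$ have a child in $W$. Hence $\bar P=P^*$ on $W$. The two distributions also agree on $O\cup\{y\}$. This is immediate if $y$ is observed. If $y=x_v$ is hidden, it follows from (8) for the segment $W\cup\{y\}$, because all of $I_v$ comes after $y$.

Fix a value $o$ of $O$. If no free row of $y$ were compatible with $o$, then given $o$ the event $y=1$ would coincide with an event $A$ determined by the hidden part of $W$. We would obtain $P^*(y=1\mid o)=P^*(A\mid o)$, contrary to (G3).

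Suppose that $y$ has $k$ parents in $I$. We can now choose a free row for each of their at least $2^k$ configurations. The corresponding directions change the joint table of $y$ and these parents on disjoint sets of entries. If $y$ is observed, this table is part of the marginal on $I\cup\{y\}$. If $y$ is hidden, it is obtained linearly from the marginal on $I$ by (3), because the directions move mass only between true states. In either case, the directions remain linearly independent in that marginal.

The marginal depends on at most $R^s+(LN_1+1)R^2$ true parameters, which bounds the dimension of the image of $\mathcal T$ in it. By (6), $k\le k_1$. This completes the induction.

Each $I_v$ therefore contains at least $N_1-C_1k_1\ge N_2$ leaves of $g$. Taking $W$ to be all variables gives $\bar P=P^*$. Thus $\bar\theta$ is standard. □

Theorem 2 shows that all other ways of fitting the data, such as duplicating states or passing information through observed variables, have small prior mass.

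If the candidates are required to keep the true indicators as indicators, then $N_0=N_2+R^2$ suffices. In that case, apply the argument of Step 2 with the at most $R$ states of $x_v$ as classes. Either $\bar\theta$ is negligible, or exactly $K$ states have positive probability and (7) holds for $N_2$ indicators. These are already leaves, so (8) and its stated consequence show that $\bar\theta$ is standard.

### 4.3 Analysis of prior term

For a set $U$ of parameters of $g$, put

$$V_U(\tau,\epsilon)=\pi\{\theta\in U:\ \|p_\theta-p^*_\tau\|\le\epsilon\}.$$

We omit $U$ when it is the whole parameter space.

**Theorem 3.** *(a) For every matching of $g$ and every generic $\tau$, we have $V(\tau,\epsilon)\ge\epsilon^{d(g)+\alpha\kappa(g)}/C$ for small $\epsilon$.*

*(b) If $\bar\theta$ is standard, its renaming is a matching. For this matching, there are a neighborhood $U$ of $\bar\theta$ and a ball $B$ such that $V_U(\tau,\epsilon)\le C\epsilon^{d(g)+\alpha\kappa(g)}$ for all $\tau\in B$.*

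*Proof.* Given a matching, call a row *true* if all its parents are in true states. The variable $x_i$ has $q_i^*$ true rows. Let $u$ consist of the true rows, restricted to the true states and normalized. It has dimension $d(g)$. Let $w$ consist of the surplus entries of the true rows and of all other rows. By (F1), $u$ and $w$ are independent. Put $\beta_v=\alpha q_v^*/(r_vq_v)$, so that

$$\sum_v(r_v-r_v^*)\beta_v=\alpha\kappa(g). \tag{9}$$

(a) The distribution $P^*_\tau$ factorizes according to $g$. Require that $u$ be within $\epsilon$ of its conditional probabilities and that all surplus entries of true rows be at most $\epsilon$. By (9), this event has prior probability at least $\epsilon^{d(g)+\alpha\kappa(g)}/C$. On it, the two networks can be sampled together in topological order so that they disagree with probability $O(\epsilon)$. Rescaling $\epsilon$ proves the claim.

(b) The distribution $P^*_{\tau_0}$ factorizes according to $g$ and is faithful to $g^*$, so the renaming is a matching. At $\bar\theta$, the surplus entries of true rows vanish, and $u$ parametrizes $g$ with the true numbers of states. By Lemma 1, $\partial p_\theta/\partial u$ is injective there. The density of $u$ is bounded near $\bar\theta$. By (F2), the event defining $V_U$ therefore has conditional probability at most $C\epsilon^{d(g)}$ given $w$.

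The event also constrains $w$. For a surplus state $h$ of $x_v$, let $\mu_h$ be the maximum of $\theta_{vjh}$ over the true rows $j$. On a small $U$, we have $P_\theta(x_v=h)\ge\mu_h/C$. Apply Lemma 2 to the $N_2$ common indicators, with the states of $x_v$ as classes. At least $2\nu$ of these indicators satisfy

$$\min_k|\theta_{ih1}-t_{ik}|\le C\sqrt{\epsilon/\mu_h}.$$

The entries $\theta_{ih1}$ belong to $w$, are independent, and have bounded densities near the points $t_{ik}$. Given $\mu_h$, the constraint thus has probability at most $C\min(1,\epsilon/\mu_h)^\nu$. Different pairs $(v,h)$ involve different indicator rows.

On $U$, the joint density of the surplus entries of true rows is at most $C\prod\theta_{vjh}^{\alpha_{vjh}-1}$. Under this product measure on the unit cube, the $\mu_h$ are independent, with densities proportional to $\mu^{\beta_v-1}$. Since $\beta_v\le\alpha<\nu$,

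$$\int_0^1\min(1,\epsilon/\mu)^\nu\,\mu^{\beta_v-1}\,d\mu\le C\epsilon^{\beta_v}.$$

Multiplying over the surplus states and using (9) completes the proof. □

A surplus state is thus charged the pseudo-counts that it receives in the rows that actually occur. An additional hidden parent moves part of ESS into rows that do not occur, and so lowers the charge.

### 4.4 Analysis of BDeu

**Theorem 4.** *Given $s$, $R$, $\alpha>0$ and $b>0$, there is a number $N_0$ with the following property. Suppose that every hidden variable of $g^*$ has at least $N_0$ indicators. Then, for almost every $\tau$, every candidate $g$ with $F_\alpha(g)\le d^*+b$ satisfies*

$$\log p(\mathbf X\mid g,\alpha)=\log p^*(\mathbf X)-\frac{F_\alpha(g)}2\log n+O_p(1),$$

*and every other candidate satisfies*

$$\log p(\mathbf X\mid g,\alpha)\le\log p^*(\mathbf X)-\frac{d^*+b}2\log n+O_p(1).$$

*Proof.* Choose $\nu>\alpha$ with $\nu\ge b+1$, and take $N_0$ from Theorem 2. Fix $g$ and a generic $\tau_0$. The set $\{\theta:p_\theta=p^*_{\tau_0}\}$ is compact, and possibly empty. Cover it by finitely many neighborhoods $U$ of negligible or standard points. For small $B$ and $\epsilon$, these also cover $E_\epsilon$.

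By Theorem 3(b), each standard neighborhood contributes $O(\epsilon^{F_\alpha(g)})$ to $V(\tau,\epsilon)$.

For a negligible neighborhood, we average over the truth. By Lemma 1 and (F2), each $p_\theta$ is within $\epsilon$ of $p^*_\tau$ only for a set of $\tau\in B$ of volume $O(\epsilon^{d^*})$. Fubini's theorem gives

$$\int_BV_U(\tau,\epsilon)\,d\tau\le C\epsilon^{d^*}\pi(E_\epsilon\cap U)\le C\epsilon^{d^*+b+1}.$$

Thus $\sum_{j\ge1}2^{j(d^*+b)}V_U(\tau,2^{-j})$ is integrable over $B$, and is finite almost everywhere. By monotonicity in $\epsilon$, we obtain $V_U(\tau,\epsilon)=O(\epsilon^{d^*+b})$ for almost every $\tau\in B$.

Countably many balls cover the generic set, and there are finitely many candidates. Hence, for almost every $\tau$ and all $g$,

$$V(\tau,\epsilon)\le C\epsilon^{a},\qquad a=\min\{F_\alpha(g),\,d^*+b\}. \tag{10}$$

It remains to pass to the marginal likelihood. Let $\hat p$ be the empirical distribution and put $Z=n\|\hat p-p^*\|^2=O_p(1)$. We have

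$$\log\frac{p_\theta(\mathbf X)}{p^*(\mathbf X)}=n\,\mathrm{KL}(\hat p\,\|\,p^*)-n\,\mathrm{KL}(\hat p\,\|\,p_\theta).$$

Since $p^*$ is positive, $0\le n\,\mathrm{KL}(\hat p\,\|\,p^*)\le CZ$. By Pinsker's inequality, $n\,\mathrm{KL}(\hat p\,\|\,p_\theta)\ge n\|p_\theta-p^*\|^2/4-Z/2$. Therefore (10) gives

$$\frac{p(\mathbf X\mid g,\alpha)}{p^*(\mathbf X)}\le e^{CZ}\sum_{j\ge1}e^{-(j-1)^2/4}\,V(\tau,j/\sqrt n)\le Ce^{CZ}n^{-a/2}.$$

Conversely, for large $n$ and $\|p_\theta-p^*\|\le n^{-1/2}$, we have $n\,\mathrm{KL}(\hat p\,\|\,p_\theta)\le C(Z+1)$. The same ratio is thus at least $e^{-C(Z+1)}V(\tau,n^{-1/2})$. Theorem 3(a) gives the required lower bound. □

## 5 Robust learning for prior belief

Suppose that the user gives each of the $L$ hidden variables $H$ states, where $\max_v r_v^*\le H\le R$, and maximizes a score over all DAGs. We call the score *consistent* if, with probability tending to one, every maximizer is Markov equivalent to $g^*$ after renaming the hidden variables.

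Throughout this section we assume the conditions of Theorem 4 with $b=\alpha L^2$. All statements hold for almost every $\tau$.

**Theorem 5.** *(a) If $\alpha\le1$, then BDeu is consistent.*

*(b) Suppose that $g^*$ has two binary hidden variables without parents and that $\alpha(1-2/H)^2>1$. Then, with probability tending to one, every maximizer of BDeu has more arcs than $g^*$. For each $\alpha>1$, the inequality holds when $H$ is sufficiently large.*

*(c) If $H>r_v^*$ for every hidden $x_v$ and $\alpha>R^{s+L}$, then, with probability tending to one, all hidden variables are pairwise adjacent in every maximizer.*

*Proof.* Since $F_\alpha(g^*)<d^*+\alpha L\le d^*+b$, Theorem 4 shows that, with probability tending to one, all maximizers of BDeu minimize $F_\alpha$. Put $\rho_i=r_i^*/r_i$.

Consider a covered arc $x_u\to x_v$. The two variables together contribute $q_u^*(r_u^*r_v^*-1)$ to $d$ and $(q_u^*/q_u)(1-\rho_u\rho_v)$ to $\kappa$. Reversing the arc changes neither quantity.

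Adding an arc $x_u\to x_v$ changes $d+\alpha\kappa$ by

$$q_v^*(r_u^*-1)(r_v^*-1)-\alpha\,\frac{q_v^*}{q_v}(1-\rho_u)(1-\rho_v), \tag{11}$$

where $q_v^*$ and $q_v$ refer to the old parent set. This is at least 1 if either endpoint is observed, and it is always strictly greater than $1-\alpha$.

(a) Every addition strictly increases $d+\alpha\kappa$. By Theorem 1, the minimizers of $F_\alpha$ are exactly the structures equivalent to $g^*$.

(b) For the arc joining the two given variables, (11) equals $1-\alpha(1-2/H)^2<0$. No minimizer is therefore obtained from $g^*$ by covered reversals alone. By Theorem 1, every minimizer has additional arcs.

(c) Mark each hidden $x_v$ independently with probability $1-\rho_v$. Then $\kappa(g)$ is the expected number of marked variables with no marked parent. It is at least the probability that some variable is marked, with equality when the hidden variables are pairwise adjacent. If two of them are not adjacent, the excess is at least the probability that exactly these two are marked, which is at least $R^{-L}$. Completing $g^*$ on its $s$ non-indicators attains equality and adds fewer than $R^s$ parameters. Since $d(g)\ge d^*$ for every matching, the claim follows. □

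Parts (a) and (b) show that 1 is the critical ESS. Part (c) shows that the tendency of a large ESS to produce complete graphs persists among hidden variables for arbitrarily large samples.

Following the approach of Ueno (2011), we can now correct the factor responsible for the sensitivity. Let $e(g)$ be the number of arcs between hidden variables, and define

$$S(g)=\log p(\mathbf X\mid g,\alpha)-\frac{\max(\alpha-1,\,0)}2\,e(g)\log n. \tag{12}$$

The correction does not involve the true numbers of states. It is the same for Markov equivalent structures.

**Theorem 6.** *The score (12) is consistent for every $\alpha>0$. For $\alpha>1$, no constant smaller than $\alpha-1$ can replace it in (12) for all $H$.*

*Proof.* Put $\gamma=\max(\alpha-1,0)$. Since $e(g^*)\le L(L-1)/2$, we have $F_\alpha(g^*)+\gamma e(g^*)<d^*+b$. By Theorem 4, with probability tending to one the maximizers of $S$ minimize $F_\alpha+\gamma e$. The quantity $d+\alpha\kappa+\gamma e$ is unchanged by covered reversals. By (11), it strictly increases with each addition. Theorem 1 gives consistency.

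If $\gamma$ is replaced by $\gamma'<\alpha-1$, the false arc of Theorem 5(b) changes the penalty by $1+\gamma'-\alpha(1-2/H)^2$. This is negative for large $H$. □

Alternatively, the user can search over the numbers of states.

**Corollary 1.** *If BDeu is maximized over all candidates, including all numbers of hidden states between 2 and $R$, then for every $\alpha>0$ it selects the true numbers of states and the true equivalence class with probability tending to one.*

*Proof.* We have $F_\alpha(g)\ge d^*$. Equality holds exactly when some matching has $\kappa(g)=0$ and $d(g)=d^*$. The first condition gives the true numbers of states. By Theorem 1 and (11), the second gives the true equivalence class. Apply Theorem 4. □

When $H$ is fixed, the restriction to $L$ hidden variables cannot be dropped. Add to $g^*$ a further hidden variable with $H$ states, as a parent of all the hidden variables. The construction in Theorem 3(a), with a single true state for the new variable, gives the exponent

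$$d^*+\alpha\left(1-\frac1H+\frac{\kappa(g^*)}H\right).$$

Whenever $\kappa(g^*)>1$, this structure asymptotically outscores $g^*$ for every ESS.

## 6 Numerical examples

The values in this section are computed from (2). They are not simulation results.

Let the true network have three independent binary hidden variables, each with sufficiently many indicators, and let $H=4$. Table 1 compares the structures obtained by adding arcs among the hidden variables. The smallest value in each numerical column is in bold.

Table 1: The penalty $F_\alpha(g)-d^*$ by changing $\alpha$

| Arcs among hidden variables | $F_\alpha(g)-d^*$ | $\alpha=1$ | $\alpha=10$ | $\alpha=100$ |
|---|---|---|---|---|
| None (true) | $3\alpha/2$ | **1.5** | 15 | 150 |
| One arc | $1+5\alpha/4$ | 2.25 | 13.5 | 126 |
| Chain | $2+\alpha$ | 3 | **12** | 102 |
| Collider | $3+9\alpha/8$ | 4.125 | 14.25 | 115.5 |
| Complete | $4+7\alpha/8$ | 4.875 | 12.75 | **91.5** |

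Among these structures, BDeu asymptotically prefers the truth for $\alpha<4$, a chain for $4<\alpha<16$, and the complete graph for $\alpha>16$. For $\alpha=10$, the Bayes factor in favor of a false chain grows as $n^{3/2}$. The score (12) adds 9 per arc to that column and restores the true structure.

For two independent binary hidden variables, the false arc is preferred when $\alpha>(H/(H-2))^2$. This bound is 9, 4, 2.25 and 1.5625 for $H=3,4,6$ and $10$, and it decreases to 1.

## 7 Conclusions

This paper determined the large-sample optimum of BDeu over all DAGs for generic networks whose hidden variables have sufficiently many indicators. With surplus hidden states, ESS enters the coefficient of $\log n$, and arcs between hidden variables reduce its contribution. BDeu is consistent for every upper bound on the numbers of states exactly when $\alpha\le1$. For larger ESS, a penalty of $\frac{\alpha-1}2\log n$ for each arc between hidden variables restores consistency, and its coefficient cannot be lowered.

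The results concern the exact marginal likelihood of a fixed network as the sample size grows. For unrestricted search, the number of indicators required by (5) is exponential in the number of hidden variables. When the indicator arcs are given, a linear number suffices for Theorem 5, whose proof needs only $b=\alpha L$. Finding the least sufficient number, and determining whether common approximations of BDeu have the same threshold, remain open tasks.
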